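\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Sharp convergence rates for the random-subspace walk on rough Gaussian landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random-subspace walk of Gupta, Miller, Ravikumar and Venkatesan minimizes a loss on $\R^d$ by solving it exactly on random $k$-planes through the current point. It converges geometrically when a certain \emph{gap parameter} is positive, and it was left open when this happens. We answer this question for losses $f+Z$, where $Z$ is a Mat\'ern-type Gaussian field of smoothness $H\ne2$ and arbitrarily small amplitude. Here $f$ is any fixed function that grows at least like a power of $|x|$ and has matching regularity (for instance, $H$-H\"older if $H\le1$, and $C^2$ if $H>2$).

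The gap parameter is almost surely positive for $H>2$ and almost surely zero for $H<2$. In the rough case the walk still approaches the global minimum faster than any power of the number of steps, and we determine the rate. For fixed $d$ and $k$ with $H<\min(2,d-k)$, the error after $n$ steps is $\exp(-\Theta(n^{H/(d-k)}))$ in probability. We also find the order of the logarithmic error in the remaining cases with $H\neq 2$. For $H<2$ the rate comes from a power law for the time lost to narrow dips, or \emph{blind spots}. The main tool is an isolation theorem for the minimizer of such a field which is uniform over all continuous means and all scales.
\end{abstract}

\section{Introduction}

\subsection{Motivation: progress on losses with little regularity}

Gupta, Miller, Ravikumar and Venkatesan \cite{GMRV} proposed a global optimization method that makes sense for every continuous coercive loss $\ell:\R^d\to\R$. It draws random $k$-dimensional subspaces through the current point, minimizes $\ell$ on them with a black box, and moves to the best point found. They prove geometric convergence to the global minimum, provided that a quantity $\Theta_\ell$, the gap parameter (\ref{eq:gap}), is positive. They ask when it is positive, and how it behaves for concrete classes of models.

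Behind this lies the question for which the method was designed: \emph{how fast does the walk find the global minimum of a loss that has no convexity and little regularity beyond continuity?} For an arbitrary $H$-H\"older loss, the standard argument waits for a plane to hit a small ball around the minimizer. It bounds the error after $n$ steps by $O(n^{-H/(d-k)})$, and gains nothing from the fact that the planes follow the iterate. We show that on random rough losses the error is far smaller than this, although the gap parameter vanishes.

\subsection{Rough landscapes}

We study losses $\ell=f+Z$, where $Z$ is a stationary Gaussian field with spectral density comparable to $(1+|\omega|)^{-d-2H}$. The Mat\'ern fields of smoothness $H$, a standard model for unknown objectives, are examples. For $H<1$ the paths of $Z$ are nowhere differentiable.

The function $f$ is deterministic. It must grow at least like a power of $|x|$. For $H<2$ it must be locally approximable by affine functions to order $H$, and for $H>2$ it must be $C^2$. Otherwise it is arbitrary, and the amplitude of $Z$ may be as small as we like. Thus the results apply to every locally H\"older loss with such growth, after an arbitrarily weak random perturbation. The walk is told nothing about $f$ or $H$.

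\subsection{The rate of convergence}

Let $\Delta_n=\ell(x_n)-\min\ell$ be the error after $n$ steps, with exact solves. For fixed $d$ and $k$, Theorems~\ref{thm:rate} and~\ref{thm:gap} give the following table. The orders are matching upper and lower bounds in probability, and the last column holds almost surely.
\begin{center}
\begin{tabular}{l|c|c}
 & order of $\log(1/\Delta_n)$ & $\Theta_\ell$\\ \hline
$H<\min(2,d-k)$ & $n^{H/(d-k)}$ & zero\\
$H=1$, $k=d-1$ & $n/\log n$ & zero\\
$1<H<2$, $k=d-1$ & $n$ & zero\\
$H>2$ & $n$ & positive
\end{tabular}
\end{center}
The first row covers all $H<2$ as soon as $k\le d-2$. There the polynomial bound $n^{-\gamma}$, with $\gamma=H/(d-k)$, is replaced by $\exp(-\Theta(n^\gamma))$. For $k\le d-3$ the exponent jumps from $2/(d-k)$ to $1$ as $H$ passes through $2$. The same rates hold for affine planes, including exact line search in random directions.

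\subsection{Blind spots set the rate}

The exponent has a simple heuristic explanation. At distance $\rho$ from the global minimizer the loss is typically higher by $\rho^H$. With probability about $\delta$, there is a rival well at this distance whose bottom is higher by only $\delta\rho^H$. A walk that settles in the rival can escape only through a dip of width $\delta^{1/H}\rho$, and a random plane meets this dip with probability $\delta^{1/\gamma}$. So a fraction $t^{-\gamma}$ of the scales should cost at least $t$ steps.

Theorem~\ref{thm:trap} proves this power law. There are two obstacles. The field must be described near its own minimizer, which is a highly atypical point, and a logarithmic loss in this description would change the answer. Also, each call of the black box depends on the field along a whole plane, so the different scales are not independent. The isolation theorem (Theorem~\ref{thm:iso}) removes the first obstacle. For the second, we plant a dip that the walk fails to notice, and count the scales at which this can be done.

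\subsection{Organization of this paper}

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:ingr} defines the model and describes the landscape near its minimizer. Section~\ref{sec:walk} states the main theorems and proves them, apart from the lower bound on the number of traps, which is proved in Section~\ref{sec:blind}. Section~\ref{sec:disc} discusses what remains open.

\section{Related Work}\label{sec:rel}

\textbf{Random-subspace methods.}
The closest work is \cite{GMRV}, from which we take the algorithm, the gap parameter and the notion of a blind spot. Stich, M\"uller and G\"artner \cite{SMG} prove geometric convergence of line search in random directions for smooth strongly convex functions. Cartis, Massart and Otemissov \cite{CMO} treat global minimization of Lipschitz functions on random affine subspaces. They bound the probability of meeting a ball of $\epsilon$-minimizers, which gives a number of calls polynomial in $1/\epsilon$. We know of no earlier sharp rate for such a method on rough nonconvex landscapes.

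\textbf{Optimization of Gaussian paths.}
For Brownian motion on an interval, Calvin, Hefter and Herzwurm \cite{CHH} obtain every polynomial rate with adaptive function evaluations. Grill, Valko and Munos \cite{GVM} reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ evaluations on average. These algorithms are tailored to the process, and the analysis in \cite{GVM} describes the path near its optimum by Brownian meanders. In several dimensions, the analyses in \cite{FSZ,Iwazaki} use quadratic behavior at the optimum, which for Mat\'ern fields is available when $H>2$.

\textbf{Sources of the techniques.}
Perturbing an arbitrary input is the viewpoint of smoothed analysis \cite{ST}. The first step in the proof of Theorem~\ref{thm:iso} follows the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}, the winner-gap bounds of Beier and V\"ocking \cite{BV}, and anti-concentration for Gaussian maxima \cite{CCK}. That step gives a constant growing with the number of competitors, and we add a bootstrap which removes the growth. Hiding a bump from an algorithm is a classical way to prove lower bounds (see, e.g., \cite{Bull}), and counting local modifications is a familiar device in percolation theory. The picture of a running time dominated by heavy-tailed waits is that of Bouchaud's trap model \cite{Bouchaud}, in which the distribution of the traps is postulated.

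\section{Mathematical ingredients}\label{sec:ingr}

\subsection*{Landscapes and random planes}

Throughout, $m=d-k\ge1$ and $\gamma=H/m$. Balls $B(x,r)$ are closed. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on the parameters of the walk, but never on a scale or a time. A family of random variables $X$ is \emph{uniformly subgaussian} if $\PP(X>u)\le Ce^{-cu^2}$ for all $u\ge0$.

\textbf{Gaussian fields.}
A \emph{field of smoothness $H>0$} is a centered stationary Gaussian field $Z$ on $\R^d$ with continuous paths, whose spectral density satisfies
\[
c(1+|\omega|)^{-d-2H}\le S(\omega)\le C(1+|\omega|)^{-d-2H}.
\]
This class is closed under dilations and under multiplication by nonzero scalars. We use the following standard facts \cite{AT,Bog}. Almost surely $Z(x)=O(\sqrt{\log|x|})$ at infinity, and $Z$ is $C^2$ if $H>2$. The Cameron--Martin norm $\|\psi\|_Z$ is equivalent to the Sobolev norm given by
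\[
\|\psi\|_*^2=\int|\hat\psi(\omega)|^2(1+|\omega|)^{d+2H}d\omega .
\]
If this is finite, there is a centered Gaussian variable $G_\psi$ of variance $\|\psi\|_Z^2$, determined by $Z$, such that for all measurable $\Phi\ge0$
\begin{equation}\label{eq:CM}
\EE\,\Phi(Z)=\EE\big[\Phi(Z+\psi)\,e^{G_\psi-\|\psi\|_Z^2/2}\big].
\end{equation}
Finally, for a continuous function $F$ on a closed subset of $\R^d$, the function $F+Z$ almost surely has at most one minimizer \cite[Lemma~2.6]{KP}.

\textbf{Landscapes.}
Let $\osc(g;x,\rho)$ be the infimum of $\sup_{B(x,\rho)}|g-a|$ over affine functions $a$. A \emph{landscape of smoothness $H\neq2$} is a loss $\ell=f+Z$, where $Z$ is a field of smoothness $H$ and $f$ is a deterministic continuous function such that:
\begin{enumerate}
\item $f(x)\ge|x|^{\epsilon}$ for some $\epsilon>0$ and all large $|x|$;
\item if $H<2$, then $\osc(f;x,\rho)=O(\rho^H)$ for $0<\rho\le1$, uniformly for $x$ in bounded sets;
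\item if $H>2$, then $f$ is $C^2$.
\end{enumerate}
The second condition holds if $H\le1$ and $f$ is locally $H$-H\"older, or if $H>1$ and $\nabla f$ is locally $(H-1)$-H\"older. A landscape is almost surely coercive.

\textbf{Random planes.}
A \emph{random plane through $x$} is either a uniformly random linear $k$-plane containing $x$, with $2\le k<d$ (the \emph{linear case}), or a uniformly random affine $k$-plane containing $x$, with $1\le k<d$ (the \emph{affine case}).

\begin{lemma}\label{lem:hit}
Let $\eta$ be a random plane through $x$, and let $y\in\R^d$. Put $R=\dist(y,\R x)$ in the linear case and $R=|y-x|$ in the affine case. Then $\dist(y,\eta)^2=R^2\beta$, where $\beta$ has the law $\mathrm{Beta}(m/2,k'/2)$. Here $k'=k-1$ in the linear case with $x\neq0$, and $k'=k$ otherwise. In both cases
\[
c\min\Big(1,\frac r{|y-x|}\Big)^m\le\PP\big(\eta\cap B(y,r)\ne\varnothing\big)\le C\Big(\frac r{\dist(y,\R x)}\Big)^m .
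\]
\end{lemma}

\begin{proof}
The normal space of $\eta$ is a uniformly random $m$-dimensional subspace of $x^\perp$ or of $\R^d$, respectively. This gives the law of $\beta$. For $u\le1$ the probability $\PP(\beta\le u^2)$ is comparable to $u^m$, and $\dist(y,\R x)\le R\le|y-x|$.
\end{proof}

The next lemma extracts independent local pieces from $Z$ at any prescribed scale. Fix a smooth $\chi:\R^d\to[0,1]$ which equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,3/4)$. Let $\xi$ be a standard Gaussian variable independent of $Z$.

\begin{lemma}\label{lem:split}
Fix $a>0$, and let $V$ be either $-\xi\chi$ or $(\xi+Z)\chi$. There is $c_0\in(0,1]$ with the following property. Let $0<\rho\le1$, let $\mathcal Y$ be a finite subset of a translate of $a\rho\mathbb Z^d$, and put
\[
W(x)=c_0\rho^H\sum_{y\in\mathcal Y}V_y\big((x-y)/\rho\big),
\]
where the $V_y$ are independent copies of $V$. Then $Z$ has the law of $Z_1/\sqrt2+W+W'$, where $Z_1$ is a copy of $Z$, $W'$ is a continuous Gaussian field, and $Z_1$, $(V_y)$ and $W'$ are independent.
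\end{lemma}

\begin{proof}
Multiplication by $\chi$ is bounded for $\|\cdot\|_*$. So every element of the Cameron--Martin unit ball of $W$ has the form $c_0\rho^H\sum_y\psi_y((\cdot-y)/\rho)$, with $\psi_y$ supported in $B(0,1)$ and $\sum_y\|\psi_y\|_*^2\le C$. A change of variables gives $\|\rho^H\psi(\cdot/\rho)\|_*\le\|\psi\|_*$. Moreover,
\[
\Big\|\sum_y\psi_y(\cdot-y/\rho)\Big\|_*^2\le C\sum_y\|\psi_y\|_*^2 .
\]
Indeed, $\|\psi\|_*^2$ is comparable to $\|\psi\|_2^2+\int\|\nabla_v^q\psi\|_2^2\,|v|^{-2d-2H}dv$, where $\nabla^q_v$ is the finite difference of step $v$ and of a fixed integer order $q>H+d/2$. At each point, and for each $v$, only boundedly many summands contribute.

For small $c_0$ the unit ball of $W$ therefore lies in $\{\|\psi\|_Z\le2^{-1/2}\}$. The standard deviation of a linear functional of a Gaussian field is its supremum over the unit ball. Hence $\frac12\mathrm{Cov}\,Z-\mathrm{Cov}\,W$ is a covariance, and we take it as that of $W'$. The increments of $W'$ have smaller variance than those of $Z$, so $W'$ has a continuous version.
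\end{proof}

\subsection{Isolation of the minimizer}

Let $E\subset\R^d$ be a nonempty compact set of diameter at most $1$, and let $F:E\to\R$ be continuous. Let $x^*$ be the minimizer of $g=F+Z$ on $E$, and put
\[
\Gamma(\rho)=\inf\{g(x)-g(x^*):x\in E,\ |x-x^*|\ge\rho\},
\]
with $\inf\varnothing=\infty$. Call an event \emph{$\rho$-local} if it is determined by $x^*$ and by the restriction of $g-g(x^*)$ to $E\cap B(x^*,\rho/8)$.

\begin{theorem}[Isolation]\label{thm:iso}
Let $Z$ be a field of smoothness $H>0$. There is a constant $K$, depending only on the law of $Z$, such that for all $E$ and $F$ as above, all $\rho,\delta>0$, and every $\rho$-local event $\mathcal E$,
\begin{equation}\label{eq:iso}
\PP\big(\{\Gamma(\rho)\le\delta\rho^H\}\cap\mathcal E\big)\le K\delta\,\PP(\mathcal E)^{1/2}.
\end{equation}
\end{theorem}

\paragraph{How to read Theorem~\ref{thm:iso}.}
Take $\mathcal E$ to be the sure event. The theorem says that the $\epsilon$-minimizers of $F+Z$ all lie within distance $\rho$ of $x^*$, except with probability $K\epsilon/\rho^H$. This holds even if $F$ has about $\rho^{-d}$ wells of equal depth. The reason is that the coarser scales of $Z$ already eliminate all but a few of them.

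To prove this, let $K_\rho\in[2,\infty]$ be the least constant, not smaller than $2$, for which (\ref{eq:iso}) holds with the sure event for all $E,F,\delta$ and all radii at least $\rho$. The \emph{$\rho$-cells} are the half-open cubes of side $\rho/(4\sqrt d)$ centered at the points $y$ of the corresponding lattice. The cell of $y$ lies in $B(y,\rho/8)$. Put $w_\rho(x)=\sqrt{\log(3+|x|/\rho)}$, which is subadditive. The following lemma says that a local statistic of the field cannot be very atypical at the minimizer.

\begin{lemma}\label{lem:transfer}
Let $0<\rho\le1$, and let $x^*$ minimize $F+Z_1/\sqrt2+W$ on $E$. Here $F$ and $W$ are random continuous functions, $Z_1$ is a copy of $Z$, and $F$, $Z_1$ and $(W,(M_y)_y)$ are independent. Suppose that $|W|\le\rho^HM_y$ on the cell of $y$, and that $\PP(M_y>u)\le C_1e^{-u^2/C_1}$ for all $y$ and all $u\ge0$. Then
\[
\PP\Big(\sup_y\big[M_y-C_2w_\rho(y-x^*)\big]>u\Big)\le C_3K_\rho\,e^{-u^2/C_3}\qquad(u\ge0),
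\]
where $C_2$ and $C_3$ depend only on $C_1$, $d$ and $H$.
\end{lemma}

\begin{proof}
Let $\bar x$ and $\bar\Gamma$ be the minimizer and the function $\Gamma$ of $\bar g=F+Z_1/\sqrt2$. Put $U=\sup_y[M_y-C_2w_\rho(y-\bar x)]$, with $C_2^2=(d+1)C_1$. Since $\bar x$ is independent of the $M_y$, a union bound gives $\PP(U>u)\le Ce^{-u^2/C_1}$.

By subadditivity, the supremum in the statement is at most $U+C_2w_\rho(x^*-\bar x)$. We may assume that $u$ is large. Suppose that $U\le u/2$ and $C_2w_\rho(x^*-\bar x)>u/2$. Then $2^i\rho\le|x^*-\bar x|<2^{i+1}\rho$ for an integer $i\ge cu^2$. Since $x^*$ minimizes $\bar g+W$,
\[
\bar\Gamma(2^i\rho)\le\bar g(x^*)-\bar g(\bar x)\le W(\bar x)-W(x^*)\le(u+C\sqrt i)\rho^H\le C\sqrt i\,\rho^H .
\]
Condition on $F$ and apply the definition of $K_\rho$ to $\sqrt2\bar g$. The last event has probability at most $CK_\rho\sqrt i\,2^{-iH}$. Summing over $i\ge cu^2$ completes the proof.
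\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
For $\rho>1$ we have $\Gamma(\rho)=\infty$, so let $\rho\le1$. Apply Lemma~\ref{lem:split} with $V=-\xi\chi$, taking for $\mathcal Y$ the centers of the $\rho$-cells that meet $E$. This gives
\[
g=(F+W')+Z_1/\sqrt2+W,\qquad W=-c_0\rho^H\sum_{y\in\mathcal Y}\xi_y\,\chi\big((\cdot-y)/\rho\big).
\]
Let $y^*$ be the center of the cell containing $x^*$.

Fix $y$ and condition on everything except $\xi_y$. Suppose that for some value of $\xi_y$ the minimizer is unique and $y^*=y$. The bump at $y$ takes its maximal value on all of $B(x^*,\rho/8)$, and vanishes at distance $\rho$ or more from $x^*$. Increasing $\xi_y$ by $u$ therefore preserves the unique minimizer and the truth of $\mathcal E$, and increases $\Gamma(\rho)$ by $c_0\rho^Hu$. So the values of $\xi_y$ for which $y^*=y$ and $\mathcal E$ holds, if there are any, form a half-line with some left endpoint $a\geq-\infty$. On this half-line, $\Gamma(\rho)\le\delta\rho^H$ forces $\xi_y\le a+\delta/c_0$. The supremum of the Gaussian density on $(a,\infty)$ equals $\EE[\xi_y^+;\,\xi_y>a]$. Summing over $y$, we obtain
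\begin{equation}\label{eq:half}
\PP\big(\{\Gamma(\rho)\le\delta\rho^H\}\cap\mathcal E\big)\le c_0^{-1}\delta\,\EE\big[|\xi_{y^*}|;\,\mathcal E\big].
\end{equation}
Since $|\mathcal Y|\le C\rho^{-d}$, this shows that every $K_\rho$ is finite.

Now apply Lemma~\ref{lem:transfer}, with $M_y$ the sum of $|\xi_{y'}|$ over $y'\in\mathcal Y\cap B(y,\rho)$. It gives $\EE\,\xi_{y^*}^2\le C\log K_\rho$. Insert this in (\ref{eq:half}) at each radius $\rho'\ge\rho$, and use $K_{\rho'}\le K_\rho$. The result is
\[
K_\rho\le\max\big(2,\ C\sqrt{\log K_\rho}\big).
\]
Hence $K_\rho$, and with it $\EE\,\xi_{y^*}^2$, is bounded uniformly in $\rho$. The Cauchy--Schwarz inequality in (\ref{eq:half}) now gives (\ref{eq:iso}).
\end{proof}

\subsection{Regularity at the minimizer}

Isolation places a sublevel set inside a small ball. We also need it to contain a ball of comparable size. From now on $D=B(0,1/2)$.

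\begin{lemma}\label{lem:reg}
Let $\ell$ be a landscape of smoothness $H<2$, and let $x^*$ be its minimizer on $D$. There are uniformly subgaussian variables $\Lambda(\rho)$, $0<\rho\le1$, such that whenever $B(x^*,\rho)\subset D$,
\[
\ell(x)-\ell(x^*)\le\Lambda(\rho)\rho^H\qquad\text{for all }x\in B(x^*,\rho).
\]
Moreover, $x^*\ne0$ almost surely.
\end{lemma}

\begin{proof}
If $B(x^*,\rho)\subset D$ and $|v|\le\rho$, then
\[
\ell(x^*+v)-\ell(x^*)\le\ell(x^*+v)+\ell(x^*-v)-2\ell(x^*)\le4\osc(\ell;x^*,\rho).
\]
So we take $\Lambda(\rho)=4\rho^{-H}\osc(\ell;x^*,\rho)$. Write $Z=(Z_1+Z_2)/\sqrt2$ with independent copies. The contribution of $f$ is bounded, and by symmetry it suffices to treat $Z_2$.

Write $Z_2=\sum_{j\ge0}X_j$, where the independent fields $X_j$ carry the frequencies $2^{j-1}<|\omega|\le2^j$, or $|\omega|\le1$ for $j=0$. Let $M_{j,y}$ be the $C^2$ norm on $B(0,2)$ of $x\mapsto2^{jH}X_j(y+2^{-j}x)$. This rescaled field has bounded variance and spectrum in the unit ball, so each of its derivatives has bounded variance. By Sobolev embedding and Jensen's inequality, the $M_{j,y}$ are uniformly subgaussian. In particular the series $\sum X_j$ converges locally uniformly.

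Apply Lemma~\ref{lem:transfer} at scale $2^{-j}$, with $W=X_j/\sqrt2$ and $F=f+(Z_2-X_j)/\sqrt2$. We obtain uniformly subgaussian variables $U_j\ge1$ with $M_{j,y}\le U_j+Cw_{2^{-j}}(y-x^*)$ for all cell centers $y$. Use Taylor's formula when $2^j\rho\le1$, and the supremum norm otherwise. This gives
\[
\frac{\osc(Z_2;x^*,\rho)}{\rho^{H}}\le C\sum_{2^j\rho\le1}(2^j\rho)^{2-H}U_j+C\sum_{2^j\rho>1}(2^j\rho)^{-H}\sqrt{\log(3+2^j\rho)}\;U_j .
\]
Since $0<H<2$, the coefficients of the $U_j$ have bounded sum. The right side is therefore uniformly subgaussian.

If $x^*=0$, then $Y_\rho=\rho^{-H}(Z(\rho e_1)+Z(-\rho e_1)-2Z(0))\ge-C$ for all $\rho\le1/2$, where $C$ depends on $f$. These Gaussian variables have variance comparable to $1$. With $h(r)=r^{-H}\min(1,r^2)$ we have
\[
|\EE Y_\rho Y_{\rho'}|\le C\int_0^\infty h(\rho r)h(\rho'r)\frac{dr}r,
\]
which tends to $0$ as $\rho'/\rho\to0$. Taking $q$ widely separated scales gives $\PP(x^*=0)\le(1-c)^q$ for every $q$.
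\end{proof}

\section{The walk on a landscape: algorithm and guarantees}\label{sec:walk}

\subsection{Random-subspace walk}

Fix a batch size $T\ge1$. In the linear case, Algorithm~\ref{alg} is the algorithm of \cite{GMRV} without its stopping rule.

\begin{algorithm}
\caption{Random-subspace walk}\label{alg}
\begin{algorithmic}[1]
\State Set $x_0=0$
\For{$s=0,1,2,\ldots$}
\State Draw $T$ independent random planes through $x_s$
\State Let $x_{s+1}$ minimize $\ell$ on their union, breaking ties lexicographically
\EndFor
\end{algorithmic}
\end{algorithm}

We realize the planes of step $s$ as a function of $x_s$ and of a seed. The seeds are independent of each other and of $\ell$, so we can run the walk on two different losses with the same seeds. Probabilities refer to both the landscape and the seeds.

Put $\alpha=\min\ell$, $\Delta_s=\ell(x_s)-\alpha$ and $\phi(\eta)=\min_\eta\ell$. The gap parameter of \cite{GMRV} is
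\begin{equation}\label{eq:gap}
\Theta_\ell=\inf_x\frac{\big(\mathrm{Var}_x\,\phi\big)^{1/2}}{\max_x\phi-\min_x\phi}.
\end{equation}
The variance, maximum and minimum are taken over the linear $k$-planes containing $x$. The infimum is over those $x\neq0$ for which the denominator is not zero.

Write $X_n\asymp_{\PP}r_n$ if for every $p>0$ there is a $C$ such that $\PP(C^{-1}\le X_n/r_n\le C)\ge1-p$ for all large $n$.

\begin{theorem}[Rate]\label{thm:rate}
Fix $d$, $k$ and $T$, and run Algorithm~\ref{alg}, with linear or affine planes, on a landscape of smoothness $H\ne2$. Let $\gamma=H/(d-k)$. Then
\[
\log\frac1{\Delta_n}\ \asymp_{\PP}\
\begin{cases}
n^\gamma&\text{if }H<2\text{ and }\gamma<1,\\
n/\log n&\text{if }H<2\text{ and }\gamma=1,\\
n&\text{if }H>2\text{ or }\gamma>1.
\end{cases}
\]
Moreover, for every $\epsilon>0$, almost surely $\Delta_n\le\exp(-n^{\min(\gamma,1)-\epsilon})$ for all large $n$.
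\end{theorem}

\begin{theorem}[Gap parameter]\label{thm:gap}
Let $2\le k<d$, and let $\ell$ be a landscape of smoothness $H\neq2$. Almost surely, $\Theta_\ell=0$ if $H<2$ and $\Theta_\ell>0$ if $H>2$.
\end{theorem}

For $H<2$, both theorems follow from a count of the traps. Say that step $s$ is at \emph{level} $i$ if $2^{-i-1}<\Delta_s\le2^{-i}$. Let $\tau_i$ be the number of steps at level $i$, and put
\[
N(J,t)=\#\{0\le i\le J:\tau_i\ge t\}.
\]

\begin{theorem}[Trap law]\label{thm:trap}
In the setting of Theorem~\ref{thm:rate}, let $H<2$. For every $p>0$ there are $c,C>0$ such that, for each integer $J\ge1$ and each $t\ge1$, with probability at least $1-p$,
\[
cJt^{-\gamma}-C\ \le\ N(J,t)\ \le\ CJt^{-\gamma}.
\]
\end{theorem}

\subsection{Analysis of convergence for $H<2$}\label{sec:rough}

\textbf{Reduction to a ball.}
Let $\Omega$ be the event that $\{\ell\le\ell(0)\}\subset B(0,R)$. Its probability tends to $1$ as $R\to\infty$. We fix $R$ and dilate space so that $R=1/4$. This preserves the class of landscapes and commutes with the walk. Constants may now depend on $R$.

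On $\Omega$, the walk agrees with the \emph{restricted walk}, which minimizes only over the part of the planes in $D=B(0,1/2)$. In Lemma~\ref{lem:tail} and in Section~\ref{sec:blind} we use the restricted walk, and $x^*$, $\alpha$ and $\Gamma$ refer to $\ell$ on $D$. On $\Omega$ these conventions do not change $\Delta_s$. Lemma~\ref{lem:hit} and continuity show that $\Delta_s\to0$ almost surely on $\Omega$.

\begin{lemma}\label{lem:tail}
For all $i\ge0$ and $t\ge1$, we have $\PP(\Omega\cap\{\tau_i\ge t\})\le Ct^{-\gamma}$.
\end{lemma}

\begin{proof}
Put $\rho=2^{-i/H}$ and $\Omega'=\{|x^*|\le1/4\}\supset\Omega$. Let $a\ge0$ be the least integer with $\Gamma(2^a\rho)>2^{-i}$. Let $b\ge3$ be the least integer such that $\ell-\alpha\le2^{-i-1}$ on $D\cap B(x^*,2^{-b}\rho)$.

The event $\mathcal E_v=\Omega'\cap\{b=v\}$ is local at every radius $\rho'\ge\rho$. By Lemma~\ref{lem:reg} its probability is at most $C\exp(-c4^{vH})$. For integers $u\ge v$, the inequality $a>u-v$ implies $\Gamma(2^{u-v}\rho)\le2^{-(u-v)H}(2^{u-v}\rho)^H$. Theorem~\ref{thm:iso} therefore gives
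\[
\PP(\Omega'\cap\{a+b>u\})\le C\sum_{v\ge3}2^{-(u-v)H}\,\PP(\mathcal E_v)^{1/2}\le C2^{-uH},
\]
where the terms with $v>u$ are bounded trivially.

At level $i$ we have $|x_s-x^*|<2^a\rho$. On $\Omega'$, the walk leaves this level as soon as a plane meets $B(x^*,2^{-b}\rho)$. By Lemma~\ref{lem:hit}, each step does so with conditional probability at least $c2^{-(a+b)m}$. Hence
\[
\PP(\Omega'\cap\{\tau_i\ge t\})\le C\sum_{u\ge0}2^{-uH}\exp\big(-c(t-1)2^{-um}\big)\le Ct^{-H/m}.
\]
\end{proof}

Markov's inequality now gives the upper bound in Theorem~\ref{thm:trap}. The lower bound is proved in Section~\ref{sec:blind}, and we use it in the next two proofs.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:rate} for $H<2$]
Let $\Sigma_J=\tau_0+\dots+\tau_J$. Let $g(J)$ be $J^{1/\gamma}$, $J\log J$ or $J$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. The first time at which $\Delta_s\le2^{-J-1}$ is $\Sigma_J$ plus the first time at which $\Delta_s\le1$, and the latter is finite. By inverting $g$, the first assertion reduces to $\Sigma_J\asymp_{\PP}g(J)$.

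If $\Sigma_J\ge u$, then $\sum_{i\le J}\min(\tau_i/u,1)\ge1$. So for $u\ge2$, Lemma~\ref{lem:tail} bounds $\PP(\Omega\cap\{\Sigma_J\ge u\})$ by
\[
CJu^{-\gamma},\qquad CJu^{-1}\log u,\qquad CJu^{-1}
\]
in the three cases. Taking $u=\lambda g(J)$ with $\lambda$ large gives the upper bound on $\Sigma_J$. Taking $u=J^{\epsilon}g(J)$, with $J$ running over powers of $2$, gives the almost sure assertion by the Borel--Cantelli lemma and by letting $R\to\infty$.

For the lower bound we use Theorem~\ref{thm:trap}, with $J$ large. If $\gamma<1$, take $t=(cJ/(C+1))^{1/\gamma}$. With probability at least $1-p$ we have $N(J,t)\ge1$, so $\Sigma_J\ge t$. If $\gamma>1$, use $\Sigma_J\ge N(J,1)$. If $\gamma=1$, use
\[
\Sigma_J\ge\frac12\sum_{1\le2^q\le\sqrt J}2^qN(J,2^q).
\]
Each term of the sum is at least $cJ/2$ with probability at least $1-p$. With probability at least $1-2p$, at least half of them are this large, so that $\Sigma_J\ge c'J\log J$.
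\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap} for $H<2$]
We first recall, following \cite{GMRV}, why a gap forces contraction. On the linear planes through $x\ne0$, the function $\phi$ has minimum $\alpha$ and maximum $M\le\ell(x)$. If $M>\alpha$, then $Y=(M-\phi)/(M-\alpha)$ lies in $[0,1]$, so $\EE Y\ge\mathrm{Var}\,Y\ge\Theta_\ell^2$. In either case, given $\ell$ and the past, the mean of $\Delta_{s+1}$ is at most $(1-\Theta_\ell^2)\Delta_s$ whenever $x_s\ne0$.

By Lemma~\ref{lem:reg}, $\Delta_0>0$ almost surely. For every level with $2^{-i}<\Delta_0$ and every integer $t\ge 1$, it follows that
\[
\PP(\tau_i>t\mid\ell)\le2(1-\Theta_\ell^2)^t .
\]
The finitely many other levels $i\ge0$ have finite $\tau_i$. Hence $N(J,\log^2J)\to0$ in probability on the event $\{\Theta_\ell>0\}$. By Theorem~\ref{thm:trap}, $N(J,\log^2J)\to\infty$ in probability. So this event is null.
\end{proof}

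\subsection{Analysis of convergence for $H>2$}

\begin{proof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:gap} for $H>2$]
By Sard's theorem for the $C^1$ map $\nabla\ell$, the function $\ell-\langle v,\cdot\rangle$ has only nondegenerate critical points for almost every $v$. By Fubini's theorem, this holds almost surely for some fixed $v$. On any ball, $\langle v,\cdot\rangle$ agrees with an element of the Cameron--Martin space. By (\ref{eq:CM}), the critical points of $\ell$ itself are almost surely nondegenerate.

Fix such an $\ell$, with unique minimizer $x^*$ and with $\nabla\ell(0)\neq0$. On a ball around $x^*$ containing $\{\ell\le\ell(0)\}$, the function $\ell-\alpha$ is comparable to $|x-x^*|^2$. So there are $0<a\le b$ such that every affine subspace $\eta$ meeting $\{\ell\le\ell(0)\}$ satisfies
\begin{equation}\label{eq:quad}
a\dist(x^*,\eta)^2\le\phi(\eta)-\alpha\le b\dist(x^*,\eta)^2 .
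\end{equation}
Apply Lemma~\ref{lem:hit} with $y=x^*$. On the linear planes through $x$, we have $0\le\phi-\alpha\le bR^2$. Also $\phi-\alpha\ge aR^2/2$ when $\beta\ge1/2$, and $\phi-\alpha\le aR^2/4$ when $\beta\le a/(4b)$. Both events have positive probability independent of $x$, so $\Theta_\ell>0$.

Since $\nabla\ell(0)\ne0$, almost surely $x_s\ne0$ for all $s\ge1$. Apply (\ref{eq:quad}) to the point $x_s$ in the affine case. In the linear case apply it to the line $\R x_s$, on which $x_s$ is a minimizer. Comparing with (\ref{eq:quad}) for the next planes, we get for $s\geq1$
\[
(a/b)\beta_s\le\Delta_{s+1}/\Delta_s\le\min\big(1,(b/a)\beta_s\big).
\]
Here the $\beta_s$ are independent, and each is the minimum of $T$ independent copies of $\beta$. Their logarithms are integrable. By the law of large numbers, $n^{-1}\log(1/\Delta_n)$ almost surely has positive lower limit and finite upper limit.
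\end{proof}

{\bf Remarks:}
\begin{enumerate}
\item When $H<2$ and $\gamma<1$, the proof shows that $\max_{i\le J}\tau_i$ has the same order as $\Sigma_J$. A single halving of the error takes a fraction of the whole running time that is bounded below in probability.
\item When $k=d-1$ and $1<H<2$, the walk converges geometrically although $\Theta_\ell=0$. The gap parameter reflects the worst trap, while the rate depends on the mean waiting time, which is finite when $\gamma>1$.
\item The batch size $T$ and the amplitude of $Z$ affect only the constants.
\end{enumerate}

\section{Blind spots}\label{sec:blind}

It is observed in \cite{GMRV} that a narrow dip is unlikely to influence the walk. We turn this observation into the lower bound of Theorem~\ref{thm:trap}. Starting from a run with few traps, we plant a dip that is slightly deeper than the global minimum and that the walk does not see in time. The old minimizer becomes a trap. This can be done at any scale, and different scales give nearly disjoint events, so runs with few traps must be rare.

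We keep the conventions of Section~\ref{sec:rough}. Fix $J$, $t$ and an integer $N\ge0$. For $q\ge1$ let
\[
\mathcal B_q=\big\{\max(\tau_{q-1},\tau_q)\ge2t\big\}\cap\big\{\#\{0\le i<q-1:\tau_i\ge2t\}\le2N\big\}.
\]
On $\mathcal B_q$, one of the levels $q-1$ and $q$ is among the first $2N+1$ levels $i\geq0$ with $\tau_i\ge2t$. Therefore
\begin{equation}\label{eq:overlap}
\sum_{q\ge1}\PP(\mathcal B_q)\le4N+2 .
\end{equation}

\begin{lemma}[Planting]\label{lem:plant}
Let $H<2$ and $p>0$. There are $c>0$ and positive integers $j_0,I_0$, independent of $J$, $t$ and $N$, with the following property. Put $n=\lceil4t\rceil$ and $I=\lceil\gamma\log_2n\rceil+I_0$. If $\mathcal A=\Omega\cap\{N(J,t)\le N\}$ has probability at least $p$, then
\[
\PP(\mathcal B_{j+I})\ge c\,2^{-I}\qquad\text{for }j_0\le j\le J-I .
\]
\end{lemma}

\begin{proof}
Put $\rho=2^{-j/H}$, $\delta=2^{-I}$ and $q=j+I$. We will choose constants $A$, $j_0$, $L$, $\theta$ and $I_0$, in this order.

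\medskip\noindent\emph{Step 1: a fresh copy of the field near the minimizer.}
Consider the open balls of radius $\rho$ centered at the points of $10\rho\mathbb Z^d$ in $B(0,1)$, and the similar family for the lattice shifted by $5\rho e_1$. The two families have disjoint unions. So for one of them, whose members we call \emph{holes}, the event
\[
\mathcal A'=\mathcal A\cap\{x^*\text{ lies in no hole}\}
\]
has probability at least $p/2$. By Lemma~\ref{lem:split} we may write
\[
\ell=\bar\ell+c_0\rho^H\sum_y\big((\xi_y+Z_y)\chi\big)\big((\cdot-y)/\rho\big).
\]
The sum is over the centers of the holes, and $\bar\ell$, the $\xi_y$ and the $Z_y$ are all independent.

Outside the holes $\ell=\bar\ell$. Let $\bar x$ and $\bar\alpha$ be the minimizer and the minimum of $\bar\ell$ on $D$ with the holes removed. On $\mathcal A'$ they equal $x^*$ and $\alpha$. Put $C_d=10\sqrt d+5$. As a function of $\bar x$, choose the center $y_0$ of a hole so that
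\begin{equation}\label{eq:hole}
B(y_0,\rho)\subset B(\bar x,C_d\rho),\qquad\dist(y_0,\R\bar x)\ge4\rho .
\end{equation}
A lattice point nearest to $\bar x+(5\sqrt d+4)\rho e$, where $e$ is a unit vector orthogonal to $\bar x$, will do. We take $j_0$ so large that $C_d\rho\le1/4$. Then $|y_0|\le1$, and on $\mathcal A'$ the ball $B(x^*,C_d\rho)$ lies in $D$. Given $\bar\ell$, the variable $\xi=\xi_{y_0}$ is standard Gaussian and $\tilde Z=Z_{y_0}$ is an independent copy of $Z$.

Let $y_1=y_0+\rho\zeta$, where $\zeta$ is uniform in $B(0,1/4)$ and independent of everything else. For $0<\theta\le1/4$ put $B=B(y_1,\theta\rho)\subset B(y_0,\rho/2)$. The planted loss of strength $\lambda\ge0$ is
\[
\ell_\lambda(x)=\ell(x)-\lambda\rho^H\chi\big((x-y_1)/(\theta\rho)\big).
\]
It agrees with $\ell$ outside $B$. The notation $x_s$, $\Delta_s$, $\tau_i$ continues to refer to the walk on $\ell$.

\medskip\noindent\emph{Step 2: the early steps.}
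Let $A$ be a large power of $2$, and take $j_0\ge\log_2A$. Consider the conditions
\begin{itemize}
\item[(a)] $\ell-\alpha\le A\rho^H$ on $B(x^*,C_d\rho)$;
\item[(b)] $\Gamma(\rho)>\rho^H/A$ and $|x^*|\ge(C_d+2)\rho$;
\item[(c)] $\tau_{j+i}\le A2^{|i|/(4H)}$ for all $i\ge-j$.
\end{itemize}
By Lemma~\ref{lem:reg}, Theorem~\ref{thm:iso} and Lemma~\ref{lem:tail}, we can choose $A$ and then $j_0$ so that they hold on $\Omega$ outside an event of probability $p/8$.

Call step $s$ \emph{early} if $\Delta_s>\rho^H/A$. Assume $\mathcal A'$ and (a)--(c). If a plane of step $s$ meets $B(y_0,\rho)$, then $\Delta_{s+1}\le A\rho^H$ by (a). By (c), the number of early steps with this property is bounded in terms of $A$. A fixed plane meets $B$ with probability at most $C\theta^m$ over the choice of $\zeta$. So for all sufficiently small $\theta$ we may also require, at a further cost of $p/8$, that
\begin{itemize}
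\item[(d)] no plane of an early step meets $B$.
\end{itemize}
Let $\mathcal G$ be the intersection of $\mathcal A'$ and (a)--(d). Then $\PP(\mathcal G)\ge p/4$, and $\mathcal G$ does not depend on $\lambda$.

\medskip\noindent\emph{Step 3: the depth of the dip.}
Put $\mu(\lambda)=\rho^{-H}(\bar\alpha-\min_B\ell_\lambda)$. This function is nondecreasing and $1$-Lipschitz. On $\mathcal G$ we have $\mu(0)\le0$, and $\mu(A+1)\ge1$ by (a). So on $\mathcal G$, the set of $\lambda\in[0,A+1]$ with $\delta/2<\mu(\lambda)\le\delta$ has measure at least $\delta/2$. By Fubini's theorem we can fix a deterministic $\lambda\in[0,A+1]$ for which the event $\mathcal W=\{\delta/2<\mu(\lambda)\le\delta\}$ satisfies
\begin{equation}\label{eq:mass}
\PP(\mathcal G\cap\mathcal W)\ge4\kappa\delta,\qquad\kappa=\frac p{32(A+1)} .
\end{equation}
On $B$, the variable $\xi$ enters $\ell_\lambda$ only through the additive constant $c_0\rho^H\xi$. Hence $\mu(\lambda)+c_0\xi$ is a function of $(\bar\ell,\zeta,\tilde Z)$. Integrating over $\xi$ first gives
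\begin{equation}\label{eq:anti}
\PP(\mathcal W\cap\mathcal E)\le c_0^{-1}\delta\,\PP(\mathcal E)\quad\text{for every event $\mathcal E$ determined by }(\bar\ell,\zeta,\tilde Z).
\end{equation}

\medskip\noindent\emph{Step 4: the shape of the dip.}
Let $z$ be the minimizer of $\ell_\lambda$ on $B$. Put $R_i=L2^{-i/(2H)}$ for $0\le i<I$, and $R_I=L2^{-I/H}$. Let $\mathcal S$ be the event that for all $0\le i\le I$,
\[
\{x\in B:\ell_\lambda(x)-\ell_\lambda(z)\le2^{1-i}\rho^H\}\subset B(z,R_i\rho).
\]
It is determined by $(\bar\ell,\zeta,\tilde Z)$. Given $\bar\ell$, $\zeta$ and $\xi$, the function $x\mapsto c_0^{-1}\rho^{-H}\ell_\lambda(y_0+\rho x)$ on $B(\zeta,\theta)$ is a fixed continuous function plus $\tilde Z$. Theorem~\ref{thm:iso} gives
\[
\PP(\mathcal S^c)\le C\sum_{i=0}^I2^{-i}R_i^{-H}\le CL^{-H}.
\]
The constant does not depend on $\theta$ or $\lambda$, because that theorem is uniform in $E$ and $F$. By (\ref{eq:anti}) we can fix $L$, independently of $\theta$ and $I$, so that $\PP(\mathcal W\cap\mathcal S^c)\le\kappa\delta$.

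\medskip\noindent\emph{Step 5: the late steps.}
Take $I_0\ge\log_2A$, and let $\sigma$ be the first time at which $\Delta_s\le\delta\rho^H=2^{-q}$. Call step $s$ \emph{late} if it is not early and $s<\sigma+n$. Its \emph{index} is $i$ if $s<\sigma$ and its level is $j+i$, and is $I$ if $s\ge\sigma$. A late step of index $i$ is a \emph{collision} if one of its planes meets $B(z,\min(2\theta,R_i)\rho)$.

Condition on all the fields and on $\zeta$. This determines $z$ and $\mathcal W$, and leaves the seeds independent. Suppose that $\bar x=x^*$ and that (b) holds. At a late step we have $|x_s-x^*|<\rho$. Hence $|z|\le|x^*|+C_d\rho\le2|x_s|$, and the point of $\R x_s$ nearest to $z$ is $ux_s$ with $|u|\le2$. By (\ref{eq:hole}),
\[
\dist(z,\R x_s)\ge|z-ux^*|-2\rho\ge\rho .
\]
By Lemma~\ref{lem:hit}, the conditional probability of a collision at such a step is at most $C\min(2\theta,R_i)^m$.

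On $\mathcal G$ there are at most $A2^{i/(4H)}$ late steps of index $i<I$, and $n$ of index $I$. Take a union bound over the first that many steps of each index, which are stopping times. Since $\PP(\mathcal W)\le\delta/c_0$, the probability that $\mathcal G\cap\mathcal W$ holds and a collision occurs is at most
\[
C\delta\Big[\sum_{i\ge0}A2^{i/(4H)}\min\big(2\theta,L2^{-i/(2H)}\big)^m+nL^m2^{-I/\gamma}\Big].
\]
The sum tends to $0$ with $\theta$, by dominated convergence. The last term is at most $L^m2^{-I_0/\gamma}$. We fix $\theta$ and $I_0$ so that the whole expression is at most $\kappa\delta$.

Let $\mathcal H$ be the event that $\mathcal G\cap\mathcal W\cap\mathcal S$ holds and there is no collision. By (\ref{eq:mass}) we have $\PP(\mathcal H)\ge2\kappa\delta$.

\medskip\noindent\emph{Step 6: the planted walk is trapped.}
Assume $\mathcal H$. If $s$ is a late step of index $i$, and $x\in B$ satisfies $\ell_\lambda(x)\le\ell(x_s)$, then
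\[
\ell_\lambda(x)-\ell_\lambda(z)\le\Delta_s+\delta\rho^H\le2^{1-i}\rho^H .
\]
So $x$ lies in $B(z,\min(2\theta,R_i)\rho)$, which the planes of step $s$ avoid. Together with (d), this shows that for every $s<\sigma+n$,
\[
\ell\ge\ell_\lambda>\ell(x_s)\quad\text{at all points of $B$ on the planes of step $s$.}
\]
In particular $x_s\notin B$, and $\ell$ and $\ell_\lambda$ have the same minimizers on the part of these planes in $D$. By induction, the walks on $\ell$ and $\ell_\lambda$ with the same seeds agree up to time $\sigma+n$.

Use primes for the walk on $\ell_\lambda$. For $s<\sigma+n$ we have
\[
\Delta'_s=\Delta_s+\mu(\lambda)\rho^H,\qquad2^{-q-1}<\mu(\lambda)\rho^H\le2^{-q}.
\]
The $n\ge4t$ steps $\sigma\le s<\sigma+n$ are therefore at level $q-1$ or $q$, so $\max(\tau'_{q-1},\tau'_q)\ge2t$. A step at a primed level $i<q-1$ precedes $\sigma$, and so satisfies $\Delta_s\le\Delta_s'\le2\Delta_s$. Hence $\tau'_i\le\tau_i+\tau_{i+1}$. Since $q\le J$ and $N(J,t)\le N$, at most $2N$ of the levels $0\le i<q-1$ have $\tau_i'\ge2t$. Thus on $\mathcal H$ the planted walk satisfies $\mathcal B_q$.

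\medskip\noindent\emph{Step 7: the cost of planting.}
Condition on everything except $\tilde Z$. Passing from $\ell$ to $\ell_\lambda$ adds to $\tilde Z$ the fixed function $\psi=-c_0^{-1}\lambda\chi((\cdot-\zeta)/\theta)$. Its norm $\|\psi\|_Z$ is at most a constant $b$ depending on $A$ and $\theta$. The variable $G_\psi$ of (\ref{eq:CM}) is determined by $(\zeta,\tilde Z)$. By (\ref{eq:anti}), a large constant $u$ satisfies
\[
\PP(\mathcal W\cap\{G_\psi<-ub\})\le c_0^{-1}\delta e^{-u^2/2}\le\kappa\delta .
\]
Step 6 and (\ref{eq:CM}) now give
\[
\PP(\mathcal B_q)\ge\EE\big[e^{G_\psi-b^2/2};\,\mathcal H\big]\ge e^{-ub-b^2/2}\kappa\delta .
\]
None of the constants depends on $j$, $J$, $t$ or $N$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:trap}]
Choose $R$ so that $\PP(\Omega)\ge1-p$. Suppose that $\PP(\Omega\cap\{N(J,t)\le N\})\ge p$. Since $2^I$ is comparable to $t^\gamma$, Lemma~\ref{lem:plant} and (\ref{eq:overlap}) give
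\[
4N+2\ge c2^{-I}(J-I-j_0),\qquad\text{and hence}\qquad N\ge c'Jt^{-\gamma}-C'.
\]
So $N(J,t)<c'Jt^{-\gamma}-C'$ with probability at most $2p$. As $p$ is arbitrary, the theorem follows.
\end{proof}

\section{Discussion}\label{sec:disc}

For the landscapes studied here, the gap parameter is positive on the twice differentiable side of $H=2$ and zero on the rough side. The walk remains effective on the rough side, where its speed is governed by the tail exponent $\gamma=H/(d-k)$ of its waiting times. The insensitivity to narrow dips that \cite{GMRV} presents as robustness is also what creates these waits.

The results are asymptotic in $n$, for a fixed dimension and a fixed amplitude of $Z$. We have not tracked the constants in either parameter, and the exponent itself is small when $k\ll d$. The walk converges to the minimum of the perturbed loss $f+Z$, so the results do not make worst-case minimization of $f$ easy. We have also assumed that the black box is exact.

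Two questions remain open. The first is the borderline case $H=2$, where the sum over coarse scales in Lemma~\ref{lem:reg} is no longer bounded. The second is whether $n^{-\gamma}\log(1/\Delta_n)$ has a limit law when $H<\min(2,d-k)$, $f$ is smooth and $Z$ is a Mat\'ern field. The analogy with trap models suggests a Mittag-Leffler distribution.

\end{document}
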